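# A Sharp Law for the Reliability of AI Review Under Shared Accountability

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that delegates execution to AI may try to recover reliability by adding reviewers. We determine how far this can go when, as in the model of Huang, Xiao and Vishnoi, verification is hidden and costly and workers answer only for the final outcome. The institution may commit to any adaptive protocol, using any number of workers (each consulted once), independent drafts, planted errors and private messages.

Let $\theta$ be a worker's initial marginal cost of detection divided by her stake. Let $\varepsilon\le 1/2$ be the error rate of the best source of drafts, and $\lambda$ that of the worst source whose work the institution will release. Suppose checks have diminishing returns and raise no false alarms. As $k=\varepsilon\lambda/\theta^2\to\infty$, the least achievable failure probability is
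$$(4+o(1))\,\frac{\theta^2\ln k}{\lambda}.$$
No equilibrium of any protocol does better, and one protocol attains this in every equilibrium. Transparent protocols cannot go below $\min\{\varepsilon,\theta\}$. If the AI is the only source and $\varepsilon\gg\theta$, then halving its error rate asymptotically *doubles* the failure rate of the optimal organization. For fixed $\varepsilon,\lambda$ and growing stakes, we also find the sharp constant, in the best pure equilibrium, for finite full-support technologies with false alarms and misreporting.

## 1 Introduction

Hospitals, auditors and engineering firms obtain reliable results from fallible people by layering checks. If each check removes a fixed share of the remaining errors, failures decay exponentially in the number of layers. The same reasoning is now applied to work drafted by AI.

Reviewers, however, choose how hard to look. Huang, Xiao and Vishnoi [8] study one worker who decides whether to delegate and how much to verify, and who is judged by the outcome alone. They show that a better AI can lower the value the institution gets from her. Their workflow is fixed, and they leave collaboration among workers open. Their effect could therefore be a defect of one workflow, which a well-designed organization would remove. This leads to our question: *what is the best reliability that any organization of such workers can achieve, and does it improve with the AI?*

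**Related work.** Athey, Bryan and Gans [2] show that a capable AI can discourage human effort. Bastani and Cachon [3] and Yin, Su and Li [13] show that the accuracy-based pay needed to sustain one worker's effort diverges as AI errors become rare. The latter restore effort with individual bonuses on planted errors. We borrow their planted errors, but in our main model no reward can be directed to an individual.

The closest theory concerns committees with costly information [5, 6, 10]. Gershkov and Szentes [6] consult voters in a hidden random order, a device we adopt. They characterize the best ex post efficient scheme for a binary decision and show that inefficient schemes can do better when costs are small. Gerardi and Yariv [5] also find gains from distorting the decision, and group penalties go back to Holmström [7]. To our knowledge, neither literature gives the optimal failure rate over all mechanisms, or its order of magnitude.

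Our lower bound uses the principle that independent agents cannot all have a large influence on one bounded outcome [1, 4]. Related variance arguments appear for decision trees [9] and repeated games [11]. What is new here is the conversion of this principle into a sharp bound on failure, its dependence on AI accuracy, and a protocol that meets it.

**Our contributions.**

- We find the optimal failure probability, with its leading constant, over all protocols in the model of Section 2 (Theorem 3.1). It is asymptotically the same whether the best or the worst equilibrium is played.
- When the AI is the only source of drafts, we show that the optimal failure rate is inversely proportional to the AI's error rate, up to a logarithm, throughout the range $\varepsilon\gg\theta$ (Corollary 3.2).
- We show that optimal protocols must conceal information from workers, and must direct asymptotically half of all scrutiny at wrong drafts (Theorem 3.3).
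- We quantify the effects of individual bonuses and limited headcount. We extend the lower bound to repeated participation with bounded effort, and the sharp law to noisy reports (Section 4).

## 2 Model

**Workers.** We keep the worker of [8]. She gains $b_W$ if the task succeeds and loses $\ell_W$ if it fails, so her *stake* is $B=b_W+\ell_W>0$. Given a draft, she privately chooses effort $s\in[0,1]$ at cost $C_v(s)$. She flags a wrong draft with probability $\phi(s)$, independently of other checks, and never flags a right one.

Both functions are continuously differentiable and vanish at $0$. The function $\phi$ is increasing and strictly concave with $\phi(1)<1$. The function $C_v$ is convex with $C_v'(0)>0$. Put
$$\alpha=\frac{\phi'(0)}{C_v'(0)},\qquad \theta=\frac1{\alpha B}.$$

**Assumption 2.1 (Diminishing returns).** For all $s$, $\ \phi'(s)\le\alpha\,(1-\phi(s))\,C_v'(s)$.

This holds for both detection functions of [8], $1-e^{-\alpha s}$ and $1-1/(1+\alpha s)$, with either cost $s$ or $s+s^2/2$. In these cases $\alpha$ is their verification reliability.

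**Drafts.** Fix $0<\varepsilon\le 1/2$ and $\varepsilon\le\lambda\le1$. The institution can commission a draft with any error rate in $[\varepsilon,\lambda]$. Its *label*, right or wrong, is hidden and drawn independently. The institution can also create *decoys*, which it knows to be wrong and which look like other drafts. It may release any unflagged draft that is not a decoy.

If all work comes from an AI of accuracy $p_a$, then $\lambda=\varepsilon=1-p_a$. Keeping a less accurate source, such as an older model, raises $\lambda$. At $\lambda=1$ the institution may knowingly release wrong work. Unlike [8], we make drafting and replacement free, so verification is the only incentive problem.

**Protocols.** A protocol has finitely many workers and a finite decision tree. At each step it does one of three things:

- it creates a draft;
- it sends a draft and a private message to a worker not yet consulted;
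- it releases a draft and stops.

Each choice is a randomized function of the *record*, which consists of all earlier choices and reports. The institution commits to the protocol. Workers know the protocol, but each sees only her own message. The protocol is *transparent* if every message is the whole record.

**Equilibrium.** We use Bayes–Nash equilibrium. For a check $t$ on a wrong draft, let $D_t$ be the failure probability after a miss minus that after a flag, given the whole past including labels. On a right draft put $D_t=0$. A worker's *pivotality* $\bar D$ is the mean of $D_t$ given that she is called with a particular message. She maximizes
$$B\bar D\,\phi(s)-C_v(s).\tag{1}$$
The maximizer is unique, so equilibrium efforts are deterministic on the equilibrium path and can be read from the record. Best-response sets are convex, and equilibria exist by Kakutani's theorem.

**Institutional quality.** Let $\delta$ be the probability that the released draft is wrong. The quality measure of [8] is $b_I-(b_I+\ell_I)\delta-\xi\cdot\text{cost}$. Optimizing it amounts to minimizing $\delta$ when $\xi=0$, and in the limit of large institutional stakes for any $\xi$. Define
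$$\delta^-=\inf_{\text{protocols}}\ \inf_{\text{equilibria}}\delta,\qquad \delta^+=\inf_{\text{protocols}}\ \sup_{\text{equilibria}}\delta .$$

**Scrutiny.** A check with effort $s$ has *scrutiny* $x=-\ln(1-\phi(s))$. Integrating Assumption 2.1 gives $C_v(s)\ge x/\alpha$. Let $T_0$ and $T_1$ be the expected total scrutiny applied to right and to wrong drafts, and let $T=T_0+T_1$.

## 3 Theoretical results

As a benchmark, take a lone worker with exponential detection, linear cost and free, flawless repair. At an interior optimum she leaves failure probability $\varepsilon e^{-\alpha s}=\theta$. Our main theorem gives the corresponding figure for the best organization. Write
$$k=\frac{\varepsilon\lambda}{\theta^2},\qquad \Delta=\frac{4\theta^2\ln k}{\lambda}=\frac{4\varepsilon\ln k}{k}.$$

**Theorem 3.1 (Optimal reliability).** Under Assumption 2.1, every equilibrium of every protocol satisfies
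$$(1-\delta)\ln(\varepsilon/\delta)\le 4\lambda\delta/\theta^2.\tag{2}$$
As $k\to\infty$, uniformly over all other primitives,
$$\delta^-=(1+o(1))\Delta\qquad\text{and}\qquad\delta^+=(1+o(1))\Delta .$$

For fixed $\varepsilon$ and $\lambda$, organization turns a failure rate of $\theta$ into $\theta^{2-o(1)}$, and unlimited labor achieves no more. Verification reliability enters squared, which strengthens the amplification effect of [8].

**Corollary 3.2 (Better AI, worse optimum).** Suppose the AI is the only source, so that $\lambda=\varepsilon$. If $\varepsilon<\theta$, nobody verifies and $\delta^\pm=\varepsilon$. As $\varepsilon/\theta\to\infty$,
$$\delta^\pm=(8+o(1))\,\frac{\theta^2\ln(\varepsilon/\theta)}{\varepsilon}.$$
In this limit, dividing the AI's error rate by a constant $r$ multiplies the optimal failure rate by $r+o(1)$.

The institution's strongest sanction here is to release an unreviewed draft, and a better AI weakens that sanction. No redesign within the model avoids the loss. If $\lambda$ is held fixed instead, a better AI helps, but only through the factor $\ln k$.

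**Theorem 3.3 (Structure of optimal organizations).** Under Assumption 2.1:

1. Every equilibrium of a transparent protocol has $\delta\ge\min\{\varepsilon,\theta\}$.
2. If $k\to\infty$ and $\delta\le(1+o(1))\Delta$, then $T_0$ and $T_1$ both equal $(1+o(1))\ln k$.
3. The bound on $\delta^+$ is attained with expected total verification cost $(2+o(1))\ln k/\alpha$.

Since $\Delta=o(\min\{\varepsilon,\theta\})$, part 1 shows that concealment is necessary.

### 3.1 Overview of the proofs

Let $F$ indicate failure, let $\Pi=\mathbb E[F\mid\text{final record}]$, and let $H$ be the total scrutiny applied to the released draft.

**To the lower bound.** Effort requires influence on the outcome.

**Lemma 3.4 (Pivotality).** If a worker chooses $s>0$ after a message of positive probability, then
$$\Pr(\text{failure}\mid\text{her message})\ge(1-\phi(s))\bar D\ge\theta .$$

A report has influence in two ways. It can change the risk $\Pi$ that the institution accepts, or it can expose the draft that would have been released. Because $\mathbb E\Pi^2\le\lambda\delta$, a reliable organization has little of the first kind to share out.

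**Lemma 3.5 (Incentive budget).** In equilibrium, $\ \theta T\le\sqrt{\lambda\delta T_1}+\mathbb E[FH]$.

The second kind is negligible, while reliability demands much scrutiny of right drafts.

**Lemma 3.6 (Statistical constraints).** $T_0\ge(1-\delta)\ln(\varepsilon/\delta)$ and $\mathbb E[FH]\le\delta\ln(1+\lambda T/\delta)$.

**To the upper bound.** Workers are called in uniformly random order and told nothing. The procedure has integer parameters $L,M,m$ and a probability $\pi$.

- **Routine.** Commission a draft of error rate $\varepsilon$. Release it if it passes $m$ checks. If it is flagged, start again.
- **Drill.** Have workers check a decoy, with a counter starting at $1$. A miss adds $1$ and a flag subtracts $L-1$. If the counter falls to $0$ or below, run the routine. If it reaches $M$, release the *fallback*, an unchecked draft of error rate $\lambda$.

The institution runs the drill with probability $\pi$ and the routine otherwise. Drills are rare, but they account for about half of all checks.

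Suppose each check catches an error independently with probability $q$. Let $P(q)$ be the probability that the counter reaches $M$, and $N_D(q)$ the expected number of checks on the decoy. The next lemma shows that the drill keeps its force when other workers shirk. This is what rules out bad equilibria.

**Lemma 3.7 (Drill).** Let $2\le L<M$. Then $P$ is nonincreasing and $P(1/L)\le L/(2M)$. For every $q\in[0,1/L]$,
$$\frac{M-1}2\le N_D(q)\le\frac{M}{1-q},\qquad -P'(q)\ge\frac{L-1}{M}\,\bigl(N_D(q)-2L\bigr).$$

## 4 Interventions and model extensions

Assumption 2.1 remains in force except in Theorem 4.4.

### 4.1 Interventions

**Proposition 4.1 (Bonuses).** Suppose a worker also receives $w\ge0$ when she flags a draft. If $\alpha w<1$ is fixed and $k\to\infty$, then $\delta^\pm=(1-\alpha w+o(1))\Delta$. If $\alpha w>1$, then $\delta^\pm=0$.

The second statement is essentially the sentinel mechanism of [13]. The first shows that any smaller bonus changes only the constant.

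**Proposition 4.2 (Headcount).** Fix $\phi,C_v,\varepsilon,\lambda$. There are $c,C>0$ such that, for large $B$ and $C\ln^2B\le n\le cB^2$, the value $\delta_n^-$ of $\delta^-$ over protocols with $n$ workers satisfies
$$\frac{c\sqrt{\ln B}}{B\sqrt n}\le\delta^-_n\le\frac{C\ln B}{B\sqrt n}.$$

Up to logarithms, each tenfold reduction in failures takes a hundred times as many reviewers.

### 4.2 Model extensions

**Proposition 4.3 (Repeated participation).** Suppose workers can be consulted many times, remember their own histories, and pay $C_v$ for each check. Suppose each can supply total scrutiny at most $\bar x$. Then (2) holds with $4e^{4\bar x}$ in place of $4$.

**Noisy and strategic reports.** Now let each worker, consulted once, choose from a finite set of actions. Action $a$ costs $c(a)\ge0$. It produces a report in a finite set, with law $P_a^0$ on a right draft and $P_a^1$ on a wrong one. Guessing and lying may be among the actions.

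Call $a$ *informative* if $P^0_a\ne P^1_a$. Assume that some action is free and some action is informative. Assume also that every informative action has positive cost and full support under both labels. As reports are no longer conclusive, we replace the release rule by the requirement that $\Pi\le\lambda$ in equilibrium.

Say that a pair $y=(y_0,y_1)$ of functions of the report *implements* $a$ if $a$ maximizes $P^0_{a'}y_0+P^1_{a'}y_1-c(a')$ over $a'$. Here $Py$ denotes an expectation. Define
$$\rho(a)=\min_{y\text{ implements }a}\bigl(\mathrm{sd}_{P_a^0}(y_0)+\mathrm{sd}_{P_a^1}(y_1)\bigr),\qquad \Gamma=\min_{a\text{ informative}}\frac{\rho(a)^2}{\mathrm{KL}(P_a^0\|P_a^1)},$$
with $\min\emptyset=\infty$.

**Theorem 4.4 (General verification).** Fix such a technology, and fix $\varepsilon$ and $\lambda$. Then $0<\Gamma<\infty$. As $B\to\infty$, the infimum of $\delta$ over protocols and pure equilibria is
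$$(8+o(1))\,\frac{\Gamma\ln B}{\lambda B^2}.$$

For example, suppose a binary signal of accuracy $p\in(1/2,1)$ costs $c$, and the worker may report it, invert it, or give either report without looking. Then $\rho=2c\sqrt{p(1-p)}/(2p-1)$ and $\mathrm{KL}=(2p-1)\ln\frac p{1-p}$.

## 5 Omitted proofs and details from Section 3

The likelihood of a record factorizes over drafts, so labels are independent given the record. An unflagged draft with prior error rate $e$ and scrutiny $H$ has posterior error rate $e\exp(-H)/(1-e+e\exp(-H))$. Hence
$$\varepsilon\exp(-H)\le\Pi\le\lambda,\qquad \mathbb E\Pi=\delta>0.\tag{3}$$

### 5.1 Proof of Lemma 3.4: Pivotality

If $s>0$ maximizes (1), then $B\bar D\phi'(s)\ge C_v'(s)>0$. Assumption 2.1 gives $(1-\phi(s))\bar D\ge\theta$. On a wrong draft the worker misses with probability $1-\phi(s)$, and the task then fails with probability at least $D_t$. This gives the other inequality. ∎

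### 5.2 Proof of Lemma 3.5: Incentive budget

Let check $t$ have scrutiny $x_t$ and detection probability $\phi_t=1-e^{-x_t}$. Define
$$h_t=\mathbf 1\{\text{draft wrong}\}\;x_t\Bigl(1-\frac{\mathbf 1\{\text{flag}\}}{\phi_t}\Bigr),\qquad S=\sum_th_t,$$
with $h_t=0$ if $x_t=0$. Given the past, including labels, $h_t$ has mean zero. On a wrong draft its variance is $x_t^2/(e^{x_t}-1)\le x_t$. Thus $\mathbb ES^2\le T_1$.

Given the same past, the mean of $Fh_t$ is $x_t(1-\phi_t)D_t$. Group the checks by worker and message. Effort is constant within each group, so Lemma 3.4 gives
$$\mathbb E[FS]\ge\theta T.\tag{4}$$

Now condition on the final record. Then $S$ is a sum of independent terms, one for each draft. The released draft is unflagged, so its term is $FH$. Therefore $\mathrm{Cov}(F,S\mid\text{record})=\Pi(1-\Pi)H$, and
$$\mathbb E[FS]=\mathbb E[\Pi S]+\mathbb E[\Pi(1-\Pi)H]\le\sqrt{\mathbb E\Pi^2\,\mathbb ES^2}+\mathbb E[FH].$$
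By (3), $\mathbb E\Pi^2\le\lambda\delta$. ∎

### 5.3 Proof of Lemma 3.6: Statistical constraints

By (3),
$$T_0\ge\mathbb E[(1-\Pi)H]\ge\mathbb E[(1-\Pi)\ln(\varepsilon/\Pi)].$$
The function $(1-u)\ln(\varepsilon/u)$ has second derivative $1/u+1/u^2>0$. Jensen's inequality gives the first claim.

For a non-decoy draft $j$ with accumulated scrutiny $H_j$, the process
$$\mathbf 1\{j\text{ wrong}\}\bigl(\mathbf 1\{j\text{ unflagged}\}e^{H_j}-1\bigr)$$
is a martingale starting at zero. At the end of the protocol, therefore,
$$\mathbb E\bigl[\mathbf 1\{j\text{ wrong and unflagged}\}(e^{H_j}-1)\bigr]=\Pr(j\text{ flagged}).$$
Given the record, a check on an unflagged non-decoy flags it with probability at most $\lambda\phi_t\le\lambda x_t$. Summing over $j$ gives $\mathbb E[F(e^H-1)]\le\lambda T$. Jensen's inequality, conditional on $F=1$, gives the second claim. ∎

### 5.4 Proof of Theorem 3.1: Lower bound

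Put $z=\lambda T/\delta$. Lemmas 3.5 and 3.6 give
$$\theta T\le\sqrt{\lambda\delta T_1}+\delta\ln(1+z).\tag{5}$$
Since $\ln(1+z)\le\sqrt z$, the right side is at most $2\sqrt{\lambda\delta T}$. So $T\le4\lambda\delta/\theta^2$, and (2) follows from Lemma 3.6.

Let $k\to\infty$ and write $\delta=c\Delta$. We may assume $c\le2$. Then $\delta/\varepsilon\le8\ln k/k$, so
$$T_0\ge(1-o(1))\ln k,\qquad T=O(\ln k),\qquad z\to\infty.$$
Hence $\ln(1+z)=o(\sqrt z)$. As $\lambda\delta=4c\theta^2\ln k$, inequality (5) becomes $T_0+T_1\le2\sqrt{cT_1\ln k}+o(\ln k)$. Equivalently,
$$T_0+\bigl(\sqrt{T_1}-\sqrt{c\ln k}\bigr)^2\le(c+o(1))\ln k.\tag{6}$$
This forces $c\ge1-o(1)$. ∎

### 5.5 Proof of Lemma 3.7: Drill

A coupling shows that $P$ is nonincreasing. Fix $q\le1/L$. Let $p(z)$ be the probability of reaching $M$ from $z$, with $p(z)=0$ for $z\le0$. Upward steps have size one, so $p$ is nondecreasing. The drift is $1-qL\ge0$, so optional stopping gives $p(z)\ge z/M$.

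For $1\le y<M$, let $G(y)$ be the expected number of visits to $y$ starting from $1$. Put $G(M)=0$. Reversing the order of the steps maps paths from $1$ to $y$ inside $[1,M-1]$ bijectively to paths from $M-y$ to $M-1$ inside the same interval. State $M$ is entered only from $M-1$. Hence
$$G(y)=\frac{p(M-y)}{1-q}.$$
So $G$ is nonincreasing and $(M-y)/M\le G(y)\le1/(1-q)$. Summing over $y$ gives the bounds on $N_D$.

Differentiating one step at a time gives
$$-P'(q)=\sum_{y=1}^{M-1}G(y)\bigl(p(y+1)-p(y+1-L)\bigr).$$
The partial sums of the second factor satisfy
$$\sum_{z=1}^{y}\bigl(p(z+1)-p(z+1-L)\bigr)=\sum_{z=y+2-L}^{y+1}p(z)-p(1)\ge\sum_{z=y+2-L}^{y}p(z)\ge\frac{(L-1)(y-L)}M .$$
Summation by parts yields
$$-P'(q)\ge\frac{L-1}M\sum_{y=1}^{M-1}\bigl(G(y)-G(y+1)\bigr)(y-L)=\frac{L-1}M\bigl(N_D-LG(1)\bigr),$$
and $G(1)\le2$.

At $q=1/L$ the counter is a martingale. For $0\le j\le L-2$, it exits at $-j$ with probability $qG(L-1-j)\le1/(L-1)$. Optional stopping gives $MP\le1+(L-2)/2=L/2$. ∎

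### 5.6 Proof of Theorem 3.1: Upper bound

Let $\kappa(q)$ be the value of $C_v'/\phi'$ at effort $\phi^{-1}(q)$. It is continuous and increasing on $[0,\phi(1))$, with $\kappa(0)=1/\alpha$.

For a procedure run with independent catch probability $q$, let $\delta(q)$ be its failure probability and $N(q)$ its expected number of checks. Let $I(q)=\mathbb E\sum_tD_t$. Differentiating one check at a time shows that $I=-\delta'$.

**Lemma 5.1 (From procedures to protocols).** Consider a finite-state procedure that makes at least one check. Suppose its remaining length has a geometric tail, uniformly over states and over $q\in[0,1]$. Let $0<q_0<\phi(1)$, and suppose $B\,I(q)/N(q)>\kappa(q_0)$ for all $q\le q_0$. Then for each $\zeta>0$ there is a protocol all of whose equilibria have $\delta\le\max_{q\ge q_0}\delta(q)+\zeta$.

*Proof.* Truncate the procedure after $n_0$ checks by releasing a fresh draft. As $n_0\to\infty$, the truncated versions of $\delta$, $N$ and $I$ converge uniformly in $q$. Fix $n_0$ so large that the strict inequality survives and $\delta$ changes by at most $\zeta/2$.

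Call $n$ workers in uniformly random order, with empty messages. Take any effort profile, and let $\bar q$ be its average catch probability. The first $n_0$ workers can be coupled with independent draws from the workforce, except with probability $O(n_0^2/n)$. The same holds for the other positions after placing a given worker in a given position.

So as $n\to\infty$, uniformly over profiles, the failure probability is $\delta(\bar q)+o(1)$ and every worker's pivotality is $I(\bar q)/N(\bar q)+o(1)$. Suppose $n$ is large and an equilibrium has $\bar q\le q_0$. By (1), every worker then chooses a catch probability above $q_0$, a contradiction. ∎

Our procedure has the required tail. Each routine draft is right with probability at least $1/2$, and $M$ consecutive reports of the likelier kind end the drill.

**Parameters.** Fix $\eta\in(0,1)$. Choose an integer $L\ge k$ so large that $1/L<\phi(1)$ and $\kappa(1/L)\le(1+\eta/4)/\alpha$. Set
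$$m=\lceil L\ln k\rceil,\qquad M=\Bigl\lceil\frac{L\lambda}{2\theta}\Bigr\rceil,\qquad \pi=2(1+\eta)\frac mM .$$
Since $\lambda/\theta\ge\sqrt k$, the quantities $\theta$, $L/M$ and $\pi$ tend to zero. The $o(1)$ terms below depend only on $k$ and $\eta$.

The routine fails with probability
$$\delta_R=\frac{\varepsilon(1-q)^m}{1-\varepsilon+\varepsilon(1-q)^m}\le\varepsilon,\qquad\text{and}\qquad -\delta_R'=\frac{m\delta_R(1-\delta_R)}{1-q}\ge\frac{m\delta_R}2 .$$
Its expected length satisfies $N_R\le m+2\varepsilon\min\{m,1/q\}\le2m$. For the whole procedure,
$$\delta=\pi P\lambda+(1-\pi P)\delta_R,\qquad N\le\pi N_D+N_R,$$
$$I=\pi(-P')(\lambda-\delta_R)+(1-\pi P)(-\delta_R').$$
Both terms of $I$ are nonnegative.

**Incentives.** We show that $I/N>(1+\eta/4)\theta$ for all $q\le1/L$, once $k$ is large.

*Case 1: $\delta_R\ge40\theta$.* Lemma 3.7 gives $N\le7m$. The second term of $I$ is at least $20(1-\pi)\theta m\ge14\theta m$. So $I/N\ge2\theta$.

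*Case 2: $\delta_R<40\theta$.* Then $\delta_R=o(\lambda)$. Also $\delta_R\ge\varepsilon e^{-2qm}$, so either $\varepsilon\le\sqrt\theta$ or $qm\ge\frac12\ln\frac1{40\sqrt\theta}$. Either way $N_R\le(1+o(1))m$. Lemma 3.7 gives
$$I\ge(2-o(1))\,\theta\,\pi N_D,\qquad \pi N_D\ge(1+\eta-o(1))\,m.$$
Consequently
$$\frac IN\ge(1-o(1))\,\theta\,\frac{2(1+\eta)}{2+\eta}>\Bigl(1+\frac\eta4\Bigr)\theta .$$

**Reliability.** For $q\ge1/L$, Lemma 3.7 and the bound $(1-q)^m\le1/k$ give
$$\delta(q)\le\frac{\pi\lambda L}{2M}+\frac{2\varepsilon}k=(1+\eta+o(1))\Delta .$$
Apply Lemma 5.1 with $q_0=1/L$ and $\zeta=\Delta/k$, and let $\eta\to0$ slowly. This gives $\delta^+\le(1+o(1))\Delta$. Since $\delta^-\le\delta^+$, Theorem 3.1 follows. ∎

### 5.7 Proofs of Corollary 3.2 and Theorem 3.3

If $\lambda=\varepsilon<\theta$, then by (3) the failure probability given any message is below $\theta$. By Lemma 3.4 nobody verifies. The rest of the corollary is Theorem 3.1 with $k=(\varepsilon/\theta)^2$.

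*Part 1.* In a transparent protocol, a worker's message reveals whether hers is the first check with positive effort. The events that such a message is sent are disjoint. Conditional on each, the task fails with probability at least $\theta$, by Lemma 3.4. If none occurs, then $H=0$ and $\Pi\ge\varepsilon$.

*Part 2.* Use (6) with $c=1+o(1)$ and $T_0\ge(1-o(1))\ln k$.

*Part 3.* In our protocol $T=(2+o(1))\ln k$ by part 2, and at least $m/3$ checks are made on average. So some worker has scrutiny at most $9/L$. As $n\to\infty$ the workers' pivotalities become uniformly close, and best responses are continuous. For large $n$, every worker therefore has scrutiny at most $10/L$. Taking $L$ large enough makes each check cost $(1+o(1))x/\alpha$. ∎

## 6 Proofs for the interventions

### 6.1 Proof of Proposition 4.1: Bonuses

The bonus adds $(w/B)\Pr(\text{wrong}\mid\text{message})$ to $\bar D$ in (1). First suppose $\gamma=1-\alpha w>0$.

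For the lower bound, the first-order condition now gives
$$(1-\phi)\bar D\ge\theta\bigl(1-\alpha w\Pr(\text{wrong}\mid\text{message})\bigr).$$
So the left side of (5) becomes $\theta(T_0+\gamma T_1)$. With $\delta=c\Delta$ and $c\le 2$, Section 5.4 yields
$$T_0\le2\sqrt{cT_1\ln k}-\gamma T_1+o(\ln k)\le(c/\gamma+o(1))\ln k.$$
Hence $c\ge\gamma-o(1)$.

For the upper bound, repeat Section 5.6 with
$$\kappa(1/L)\le\frac{1+\gamma\eta/4}\alpha,\qquad M=\Bigl\lceil\frac{L\lambda}{2\gamma\theta}\Bigr\rceil,\qquad\pi=\frac{2(1+\eta)m}{\gamma M},$$
and with case threshold $40\theta/\gamma$. Case 1 again gives $I/N\ge2\theta$. In Case 2 we have $I\ge(2\gamma-o(1))\theta\pi N_D$, and the bonus adds at least $(1-\gamma)\theta\pi N_D$. Since $\pi N_D\ge(1+\eta-o(1))m/\gamma$, their sum divided by $N$ is at least
$$(1-o(1))\,\theta\,\frac{(1+\gamma)(1+\eta)}{1+\gamma+\eta}>\Bigl(1+\frac{\gamma\eta}4\Bigr)\theta .$$
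The failure bound becomes $(1+\eta+o(1))\gamma\Delta$.

If $\alpha w>1$, add to the routine $Cm$ checks on a decoy, and ignore their reports. Then $I\ge0$, and at least a $C/(C+2)$ share of the expected checks fall on wrong drafts. Choose $C$ and $q_0>0$ with $wC/(C+2)>\kappa(q_0)$. Apply the argument of Lemma 5.1 and let $m\to\infty$. ∎

### 6.2 Proof of Proposition 4.2: Headcount

The martingale $S$ has at most $n$ increments, each in $[-1,-\ln(1-\phi(1))]$. Hoeffding's lemma gives $\mathbb Ee^{uS}\le e^{C_0nu^2}$ for a constant $C_0$. Jensen's inequality gives $\delta\exp(u\,\mathbb E[S\mid F=1])\le\mathbb Ee^{uS}$. Optimizing over $u>0$, and using (4) and Lemma 3.6,
$$\theta(1-\delta)\ln(\varepsilon/\delta)\le2\delta\sqrt{C_0n\ln(1/\delta)}.$$
This proves the lower bound when $\delta\le B^{-1/2}$. Otherwise the bound is trivial.

For the upper bound, let $q_0=\phi(1/2)$ and $m=\lceil C_1\ln B\rceil$. Stop the routine after $m$ flagged drafts by releasing a fresh one. It then uses at most $m^2\le n/2$ workers. Its failure probability is nonincreasing in $q$, and is at most $B^{-2}$ at $q_0$ if $C_1$ is large.

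With probability $\pi=C_2m/(B\sqrt n)$, first have $n'=\lfloor n/2\rfloor$ workers check a decoy. Release the fallback if the number of flags is at most a fixed mode of $\mathrm{Bin}(n'-1,q_0)$. Otherwise run the routine. Workers are called in hidden random order.

At $q_0$, each of the $n'$ reports is decisive with probability $\Omega(1/\sqrt n)$. So $I(q_0)=\Omega(\pi\sqrt n)$, while $N(q_0)\le\pi n+2m$. For large $C_2$ and small $c$, this gives $BI(q_0)/N(q_0)\ge\kappa(q_0)$. The symmetric best-response map is continuous, so it has a fixed point in $[q_0,\phi(1)]$. That equilibrium has $\delta\le\pi+B^{-2}$. ∎

## 7 Proofs for the model extensions

### 7.1 Proof of Proposition 4.3: Repeated participation

For the analysis only, append the realized efforts to the record. Labels remain conditionally independent, and (3) and Lemma 3.6 still hold.

For worker $i$, let $Z_i$ be the product of $\mathbf 1\{\text{miss}\}e^{x_t}$ over her checks on wrong drafts. Then $Z_i\le e^{\bar x}$, and $\mathbb E[FZ_i]$ is the failure probability if she never exerts effort. That deviation is unprofitable, and $C_v\ge x/\alpha$. So $S=\sum_i(Z_i-1)$ satisfies $\mathbb E[FS]\ge\theta T$.

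The process $S$ is a martingale. At a check on a wrong draft its increment has variance at most $e^{2\bar x}(e^{x_t}-1)\le e^{3\bar x}x_t$. Hence $\mathbb ES^2\le e^{3\bar x}T_1$.

Let $H_i$ be worker $i$'s scrutiny of the released draft. Given the record, $Z_i$ equals $e^{FH_i}$ times a factor that is independent of $F$ and at most $e^{\bar x}$. Therefore $\mathrm{Cov}(F,S\mid\text{record})\le e^{2\bar x}\Pi H$.

So Lemma 3.5 holds with its right side multiplied by $e^{2\bar x}$. The first paragraph of Section 5.4 completes the proof. ∎

### 7.2 Proof of Theorem 4.4: Lower bound

Constant pairs implement only free actions, so $\Gamma>0$. Next take an informative $a$ and a function $f$ with $P_a^0f>P_a^1f$. For large $K$, the pair $(Kf,-Kf)$ implements some informative action. So $\Gamma<\infty$.

We may assume $\delta=O(\ln B/B^2)$. Constants below depend only on the fixed data.

**Step 1: scores.** Fix a worker and a message of positive probability after which she takes an informative action $a$. By equilibrium, $a$ is implemented by
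$$y_\omega(r)=-B\,\Pr(\text{label }\omega\mid\text{message})\,\Pr(F=1\mid\text{message},\omega,\text{report }r).$$
Let $g_\omega$ be $-y_\omega$, centered and scaled to variance one under $P_a^\omega$. Take $g_\omega=0$ if $y_\omega$ is constant. Then
$$B\,\mathbb E[Fg_\omega(r)\mid\text{message}]=\mathrm{sd}(y_0)+\mathrm{sd}(y_1)\ge\rho(a).$$
For such a check put $\rho_t=\rho(a)$ and $h_t=\rho_tg_{\omega_t}(r_t)$. For other checks put $\rho_t=h_t=0$. The $h_t$ are uniformly bounded martingale differences with conditional variance at most $\rho_t^2$. Redefine $S=\sum h_t$ and $T=\mathbb E\sum\rho_t^2$. Then $T\le B\,\mathbb E[FS]$.

**Step 2: removing the direct effect.** Let $K$ count the informative checks on the released draft. As in Section 5.2,
$$\mathbb E[FS]\le\mathbb E[\Pi S]+O\bigl(\mathbb E[\Pi(1-\Pi)K]\bigr).$$
If a draft has posterior $u$, an informative check multiplies $\sqrt{u(1-u)}$ in expectation by $\sum_r\sqrt{P^0_a(r)P_a^1(r)}$. This factor is at most a constant $\tau<1$. The expected number of drafts that receive an informative check is $O(T)$. Hence for every $n_0$,
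$$\mathbb E[\Pi(1-\Pi)K]\le n_0\delta+O(T)\sum_{n>n_0}n\tau^n.$$
Taking $n_0$ to be a large multiple of $\ln B$ gives
$$(1-o(1))T\le B\,\mathbb E[\Pi S]+o(1).\tag{7}$$

**Step 3: calm checks have little influence.** Let $X$ be the martingale of conditional expectations of $\Pi$ given the past, including labels. Let $\sigma_t^2$ be the conditional variance of its increment at report $t$. Then
$$\mathbb E[\Pi S]\le\mathbb E\sum\rho_t\sigma_t,\qquad \mathbb E\sum\sigma_t^2\le\lambda\delta.$$

Call an informative check *calm* if $X$ has not exceeded $\sqrt\delta$ before its report. Let $p_{\min}$ be the least report probability of any informative action. After a calm report, $X\le v:=\sqrt\delta/p_{\min}$.

Let $f(u)=u^2$ on $[0,v]$, extended by its tangent at $v$. This function is convex and at most $2vu$. The expected increment of $f(X)$ is $\sigma_t^2$ at a calm report and is nonnegative at every other step. So $\mathbb E\sum_{\text{calm}}\sigma_t^2\le2v\delta=o(\delta)$. With $U=\mathbb E\sum_{\text{calm}}\rho_t^2$, Cauchy–Schwarz gives
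$$\mathbb E[\Pi S]\le\sqrt{\lambda\delta}\,\bigl(\sqrt{T-U}+o(\sqrt T)\bigr).\tag{8}$$

**Step 4: many checks are calm.** For a right draft $j$, let $\Lambda_j$ be the sum of $\ln(P_a^0(r)/P_a^1(r))$ over its calm checks. Summing over right drafts, we have $\mathbb E\sum_j\Lambda_j\le U/\Gamma$ and $\mathbb E\sum_j(e^{-\Lambda_j}-1)=0$. Thus
$$U/\Gamma\ge\mathbb E\sum_j\bigl(\Lambda_j+e^{-\Lambda_j}-1\bigr),$$
and every summand is nonnegative.

By the inequalities of Doob and Markov, with probability $1-o(1)$ we have $F=0$, $\max X\le\sqrt\delta$ and $\Pi\le\delta\ln(1/\delta)$. On this event all informative checks are calm. Bayes' rule then gives $\Lambda_j\ge(1-o(1))\ln(1/\delta)$ for the released draft. Hence $U\ge(2-o(1))\Gamma\ln B$.

In particular $T\to\infty$. Combining (7) and (8),
$$\lambda B^2\delta\ge\frac{(1-o(1))T^2}{(1+o(1))T-U}\ge(4-o(1))U\ge(8-o(1))\Gamma\ln B.\qquad∎$$

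### 7.3 Proof of Theorem 4.4: Upper bound

Let $a$ attain $\Gamma$. Write $P^\omega=P_a^\omega$, $\rho=\rho(a)$ and $\mathrm{KL}=\mathrm{KL}(P^0\|P^1)$. Let $V$ be the space of pairs $(v_0,v_1)$ with $P^\omega v_\omega=0$. Choose $y\in V$ attaining $\rho$.

Run a procedure with every worker playing $a$. Let $N$ be its expected number of checks, and define $Y\in V$ by
$$Y_\omega(r)=\mathbb E\Bigl[F\sum_t\mathbf 1\{\omega_t=\omega\}\Bigl(\frac{\mathbf 1\{r_t=r\}}{P^\omega(r)}-1\Bigr)\Bigr].$$
Suppose the procedure has bounded length and workers are called in hidden random order. A called worker who plays $a'$ earns a constant plus $-(B/N)\sum_\omega P^\omega_{a'}Y_\omega-c(a')$. So playing $a$ is an equilibrium if the *residual* $Y+Ny/B$ is zero. Residuals are linear under random mixing of procedures. We mix three.

All three use a sequential probability ratio test [12]. The procedure $\mathrm{Test}(\ell)$ takes successive drafts of error rate $\varepsilon$. It accepts a draft when the log-likelihood ratio in favor of being right reaches $\ell$, and discards it when the ratio reaches $-\sqrt\ell$. By Wald's identity, a right draft takes at most $(\ell+O(1))/\mathrm{KL}$ checks on average, and a wrong one takes $O(\sqrt\ell)$. A right draft is discarded with probability at most $e^{-\sqrt\ell}$. So the test has expected length at most $(1+o(1))\ell/\mathrm{KL}$. The accepted draft has posterior error rate at most $e^{-\ell}$.

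**Routine.** Release the draft accepted by $\mathrm{Test}(\ln(B^2\ln B))$. The expected length is $N_R\le(2+o(1))\ln B/\mathrm{KL}$, and $\Pi\le1/(B^2\ln B)$. Since $|Y|=O(\mathbb E[\Pi\cdot\text{length}])$, the residual is $N_Ry/B+O(B^{-2})$.

**Drill.** Run $\mathrm{Test}(10\ln B)$, whose expected length is $N_T=O(\ln B)$. Call the accepted draft "draft 0" and a decoy "draft 1". Let $u_\omega=\mathrm{sd}(y_\omega)/\rho$, and start a counter at $x_0=1/\ln B$. At each step, choose $\omega$ with probability $u_\omega$, obtain a report $r$ on draft $\omega$, and add $-2y_\omega(r)/(\lambda Bu_\omega)$.

Steps have size at most $C/B$. Stop when the counter is within $C/B$ of $0$ or $1$, or after $\lceil B^3\rceil$ steps. Release the fallback with probability equal to the final counter value $X_{\rm end}$. Otherwise release draft 0.

If draft 0 is right, the counter is a martingale in $[0,1]$ with step variance $\nu=4\rho^2/(\lambda B)^2$. Its expected number of steps is
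$$N_D=(\mathbb EX_{\rm end}^2-x_0^2)/\nu\le x_0/\nu.$$
By Markov's inequality it runs out of time with probability $o(x_0)$. So $\mathbb E[X_{\rm end}(1-X_{\rm end})]=o(x_0)$, and $N_D=(1+o(1))x_0/\nu$. The conditional failure probability is always $\lambda$ times the counter. These steps therefore contribute exactly $-2N_Dy/B$ to $Y$.

Given any record of the test, draft 0 is wrong with probability at most $B^{-10}$. When it is right, the failure probability is $\lambda x_0$ whatever happened in the test. So the test's own checks contribute $O(B^{-10}\ln B)$ to $Y$. Altogether the drill fails with probability $\lambda x_0+O(B^{-10})$, and its residual is $-(N_D-N_T)y/B+O(B^{-7})$.

Mix the drill with the routine, giving the drill the weight $\pi$ defined by $(1-\pi)N_R=\pi(N_D-N_T)$. The mixture has residual $O(B^{-2})$. Its failure probability is at most
$$(1+o(1))\lambda\nu N_R+o(B^{-2})\le(8+o(1))\frac{\Gamma\ln B}{\lambda B^2}.$$

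**Corrector.** Obtain drafts 0 and 1 as in the drill, and one report on each. Release the fallback with probability $\frac12+z_0(r_0)+z_1(r_1)$, and draft 0 otherwise. Here $z\in V$ and $\|z\|_\infty\le\frac14$. The residual is affine in $z$ and equals $\lambda z+o(1)$ uniformly.

Truncate all three procedures by releasing a fresh draft. Do so late enough that failure probabilities and residuals change by $O(B^{-3})$. For large $B$, the corrector's residuals still cover a ball of fixed radius around $0$ in $V$. Mixing in a suitable corrector with weight $O(B^{-2})$ therefore makes the total residual exactly zero. This adds $O(B^{-2})$ to the failure probability. Every release has $\Pi\le\lambda$. ∎

## 8 Conclusions, limitations, and future work

Under shared accountability, rare failures are what motivate reviewers, so an organization cannot make them arbitrarily rare. Theorem 3.1 identifies the resulting limit. It depends mainly on verification reliability, on stakes, and on the worst work the institution will release. When that work is itself AI output, the harm from better AI found in [8] persists under optimal design. A large enough individual reward for detection removes the limit.

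The sharp results are asymptotic. They assume identical workers, independent drafts and independent checks. The protocols need indistinguishable decoys and a commitment to release unreviewed work after a failed drill. We have not optimized the number of workers needed for the all-equilibria guarantee. With repeated participation we prove only a lower bound of the same order, and it uses the cap on effort. Natural next questions are the optimal failure rate without commitment, and the effect of blind spots shared by all reviewers.
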